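# Termination Improvement at the First Disagreement: A Short Proof for Semi-Markov Options

Claude

*Autonomous unpublished manuscript*

## Abstract

The termination improvement theorem of Sutton, Precup, and Singh (1998), also called the interruption theorem, says that an agent gains by abandoning an option whenever a fresh choice is worth more than continuing. The usual arguments establish a local inequality and then carry it through an infinite expansion. We give a proof that needs neither step. The original and the interrupted policy are run together until they first disagree, and the resulting identity is read at the state where the interrupted policy compares worst. This yields the weak and the strict inequality at once, with no option models, Bellman operators, or passage to a limit. The proof covers semi-Markov options, stochastic policies and termination conditions, any selection of the permitted interruptions, and undiscounted as well as discounted returns.

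## 1. Interrupting a Course of Action

A commuter waiting for a bus learns that it is delayed and decides to walk. She makes the comparison supposing that she will stick to whichever plan she picks. Yet a person who gives up on the bus may later give up on the walk, so her comparison rests on a false forecast of her own behavior. Can a series of such decisions leave her worse off?

Sutton, Precup, and Singh (1998, Theorem 2) showed that it cannot. This is the central theorem of their report, and the first there to go beyond the existing theory of semi-Markov decision processes (SMDPs). We look for a proof of it that is:

**Complete** It should give strict as well as weak improvement, for options that depend on their histories, with or without discounting.

**Elementary** It should work from the definition of value, without calling on a policy improvement theorem or a convergence theorem.

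The original proof (see also Sutton, Precup, and Singh, 1999) compares the multi-time models of an option and its interrupted version, and then substitutes the resulting inequality into itself indefinitely. Later work has mostly used Bellman operators. Mankowitz, Mann, and Mannor (2014) analyzed repeated application of the interruption rule. Harutyunyan et al. (2018) showed that value increases with termination probability for Markov options under a greedy policy. Wan, Naik, and Sutton (2021) treated average reward, and Liu and Jing (2026) treated deeper hierarchies under a condition that makes their operator a contraction. The shortest existing route we know regards stopping and continuing as actions on an enlarged state set, of the kind used by Bacon, Harb, and Precup (2017). One then applies policy improvement (Howard, 1960) or the performance difference identity (Kakade and Langford, 2002). We compare with that route in Section 4.

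## 2. Between Two Policies

Until it first interrupts an option, the new policy behaves exactly like the old one. At that moment it discards the option's history and starts over. Its advantage over the old policy from then on is therefore a strictly positive gain from the switch, plus its advantage when both are started afresh in the current state. A state with the most negative advantage is then impossible: its advantage would be strictly larger than the minimum.

The tools are classical. Running two processes on the same randomness is coupling (Lindvall, 1992), and Schulman et al. (2015) couple two policies in this way to bound the difference in their values. Looking at an extreme state is the minimum principle for Markov chains (e.g., Doyle and Snell, 1984). Splitting trajectories at an interruption already occurs, within a single option, in the original proof. Relatedly, Oren et al. (2026) observe a process only at the states where its policy may change. Our contribution is the combination: we run across option boundaries to the first interruption, place the value of the *new* policy after it, and let strictness do the work usually done by a limit. We know of no earlier proof of the theorem along these lines.

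Section 3 fixes notation and Section 4 contains the entire proof. Section 5 is a supplement on infinite state sets.

## 3. MDPs and Options

We use the framework of the original report. A Markov decision process (MDP) has a finite state set $\mathcal S$, possibly with an additional terminal state after which all rewards are zero. Action $a_t$ in state $s_t$ produces a reward $r_{t+1}$ of finite mean and a state $s_{t+1}$, with a joint distribution depending only on $s_t$ and $a_t$. The *return* is $\sum_{t\ge0}\gamma^t r_{t+1}$, where $0<\gamma\le1$.¹

An *option* $o=\langle\mathcal I,\pi,\beta\rangle$ can be started in any state of $\mathcal I\subseteq\mathcal S$. Its *history* $h$ records the states, actions, and rewards since it was started. It draws actions from $\pi(h,\cdot)$. After each action it makes a *termination test* on the updated history, which says "stop" with probability $\beta(h)$ and "continue" otherwise. Every option stops in the terminal state. A *Markov policy over options* $\mu$ draws an option from $\mu(s,\cdot)$ in the initial state $s$, and does likewise in each state where an option stops.

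The value $V^\mu(s)$ is the expected return when $\mu$ is started in $s$. The value $Q^\mu(h,o)$ is the expected return, counted from the end of $h$, when $o$ continues from $h$ and $\mu$ takes over once it stops.² As in the report, values are understood to exist as real numbers; that is, the returns of the policies being compared are integrable. This is automatic when $\gamma<1$. We do not assume that options or episodes terminate.

We write $E\{X;A\}$ for the expectation of the variable that equals $X$ on the event $A$ and zero elsewhere.

¹ At $\gamma=0$ only the first reward counts, and termination conditions cannot affect it. The weak inequality below is then a trivial equality, and the strict one cannot hold.

² One could instead evaluate $h$, ending in $s$, just before the test, obtaining $\beta(h)V^\mu(s)+(1-\beta(h))Q^\mu(h,o)$. This is less than $V^\mu(s)$ exactly when $\beta(h)<1$ and $Q^\mu(h,o)<V^\mu(s)$, so both readings give the same theorem.

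## 4. Termination Improvement

We now force options to stop at some of the histories where continuing is worth less than choosing again. A run *encounters* the pair $(h,o)$ if it reaches a termination test of $o$, or of the modified version of $o$, with history $h$.

**Theorem 1 (Termination Improvement; Sutton, Precup, and Singh)** *Let $\mu$ be a Markov policy over any set of options. Let $\Gamma$ be any set of pairs $(h,o)$ such that $o$ has $\beta(h)<1$ and*

$$Q^\mu(h,o)<V^\mu(s),\qquad\text{where $s$ is the last state of $h$.}$$

*Modify each option $o$ by setting its termination probability to $1$ at every $h$ with $(h,o)\in\Gamma$. Let $\mu'$ select the modified options with the probabilities that $\mu$ gives to the originals. Then, for every $s\in\mathcal S$,*

1. *$V^{\mu'}(s)\ge V^\mu(s)$;*
2. *$V^{\mu'}(s)>V^\mu(s)$ if, and only if, $\mu'$ started in $s$ encounters $\Gamma$ with positive probability.*

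**Proof:** Let $D=V^{\mu'}-V^\mu$ and $m=\min\{0,\min_x D(x)\}$.

Run $\mu$ from any state $s$. Let $\tau$ be the first time that a test says "continue" at a pair $(h,o)\in\Gamma$, with $\tau=\infty$ if this never happens, and let $p(s)=\Pr\{\tau<\infty\}$. The policy $\mu'$ differs from $\mu$ only in overruling such tests. We therefore obtain a run of $\mu'$ by copying the run of $\mu$ up to time $\tau$ and then starting $\mu'$ afresh in $s_\tau$.

The rewards of the two runs cancel up to time $\tau$. Given their common past, the expected remaining returns are $V^{\mu'}(s_\tau)$ and $Q^\mu(h,o)$. Hence

$$D(s)=E\Big\{\gamma^\tau\big[V^{\mu'}(s_\tau)-Q^\mu(h,o)\big];\ \tau<\infty\Big\}.\tag{1}$$

Because $(h,o)\in\Gamma$, the bracket is strictly greater than $D(s_\tau)\ge m$. Because $m\le0$, the integrand is then strictly greater than $\gamma^\tau m\ge m$. Thus

$$D(s)=0\ \text{ if } p(s)=0,\qquad\qquad D(s)>p(s)\,m\ge m\ \text{ if } p(s)>0.\tag{2}$$

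If $m$ were negative, a state with $D(s)=m$ would fit neither case. So $m=0$, and (2) says that $D(s)\ge0$, with strict inequality exactly when $p(s)>0$.

Finally, $p(s)>0$ exactly when $\mu'$ encounters $\Gamma$ with positive probability, because the two runs agree up to the first encounter, where the test says "continue" with probability $1-\beta(h)>0$. $\diamond$

To see what has been saved, consider the route through policy improvement or performance difference, written out in full. It constructs a decision process on the pairs $(h,o)$, in general infinitely many, and derives the one-step Bellman equations of $\mu$ there. It then iterates or telescopes those equations along $n$ steps of $\mu'$, and disposes of a remainder as $n\to\infty$. The original proof does the corresponding work with one option as the step. The proof above conditions once and takes the minimum of finitely many numbers.

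The limit that we avoid is more than a formality when $\gamma=1$. As an illustration, take one state and two actions: `wait` stays put with reward $0$, and `quit` ends the episode with reward $1$. The only option waits once and then quits. After the wait, continuing and restarting are both worth $1$. If we interrupt at this tie, then the weak local inequality that the earlier arguments iterate still holds. But the agent now waits forever, and its value falls from $1$ to $0$. Those arguments therefore need a further step or assumption in the undiscounted case. In (2), the strict inequality defining $\Gamma$ handles it with no separate treatment.

## 5. Infinite State Sets

The original report sets up its theory for finite MDPs, but illustrates this theorem with minimum-time tasks on continuous state sets. For completeness we cover such tasks too, along with the usual discounted setting.

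Some condition is necessary. Let $\gamma=1$ and let the states be $1,2,3,\ldots$. In state $k$, let `wait` lead to $k+1$ with reward $0$, and let `quit` end the episode with reward $1-1/k$. The only option again waits once and then quits. Started in $k$, it reaches $k+1$ with

$$Q^\mu(h,o)=1-\frac1{k+1}<1-\frac1{k+2}=V^\mu(k+1).$$

We may thus interrupt after every wait, and then $V^{\mu'}(k)=0<V^\mu(k)$ for all $k$.

Discounting excludes this behavior, as do rewards that are never positive. In the second case we return to an iteration in the spirit of the original proof, with one interruption as the step.

**Theorem 2 (Infinite State Sets)** *Let the state set be arbitrary, with the MDP, the options, $\mu$, and $\Gamma$ measurable. The conclusions of Theorem 1 hold if either (a) $\gamma<1$ and the rewards are bounded, or (b) the rewards are nonpositive and $V^\mu$ is finite. In case (b), finiteness of $V^{\mu'}$ need not be assumed.*

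**Proof:** (a) Here $D$ is bounded, so $m=\min\{0,\inf_x D(x)\}$ is finite, and (1) and (2) hold as before. Since $\tau\ge1$, equation (1) gives $D(s)\ge\gamma m$ for every $s$. Hence $m\ge\gamma m$, so $m=0$, and the proof ends as before.

(b) Let $V_n$ be the value of following $\mu'$ until it has overruled $n$ tests and then starting $\mu$, so that $V_0=V^\mu$. The coupling behind (1) gives

$$V_{n+1}(s)-V^\mu(s)=E\Big\{\gamma^\tau\big[V_n(s_\tau)-Q^\mu(h,o)\big];\ \tau<\infty\Big\},$$

where the subtraction is valid because the rewards have one sign and $V^\mu$ is finite. Taking $n=0$ shows that $V_1(s)\ge V^\mu(s)$, strictly if $p(s)>0$. Induction then gives $V_n\ge V_1$ for all $n\ge1$.

The first $n$ rewards counted by $V_n$ are those of $\mu'$, and the rest are nonpositive. The expected discounted sum of the first $n$ rewards of $\mu'$ is therefore at least $V_n(s)\ge V_1(s)$. By monotone convergence, $V^{\mu'}(s)\ge V_1(s)$. This proves the weak inequality, and the strict one when $p(s)>0$. When $p(s)=0$, the runs of $\mu$ and $\mu'$ coincide almost surely and the values are equal. $\diamond$

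## 6. Conclusion

Termination improvement rests on two facts: an interruption is a strict gain by the old policy's values, and it restarts the new policy. The second fact reduces the comparison to the states of the underlying MDP, however elaborate the options' histories may be. The first then rules out a state of greatest loss. The same two facts identify exactly the states at which the improvement is strict.
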